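\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{assume}{Assumption}
\newtheorem{alg}{Algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\mcL}{\mathcal{L}}
\newcommand{\mcI}{\mathcal{I}}
\newcommand{\mcO}{\mathcal{O}}
\newcommand{\mcU}{\mathcal{U}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Global Optimality of $\ell_2$ Regularized Network Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods such as DeepWalk, node2vec and LINE embed the nodes of a network by running stochastic gradient descent on a non-convex loss. When an $\ell_2$ penalty is added, the global minimizers of this loss are known to approximate a nuclear-norm penalized kernel, but it has been left open whether training finds them. We prove that it finds them exactly, with no model for the graph. On every graph, stochastic gradient descent from a random initialization converges almost surely to the solution of a convex program, once the embedding dimension exceeds a threshold in which neither the number of vertices nor the sparsity appears. For a fixed penalty, the threshold is at most a constant times the smaller of two quantities: the reciprocal of the least non-zero eigenvalue of the (suitably weighted) solution, and the number of large eigenvalues of the sampling matrix. We show that the rank of the solution cannot replace these quantities, and that without the penalty there are local minima, in arbitrarily high dimension, which send almost the whole graph to the origin. As an application, we identify the limit of the trained embeddings for unbounded graphons of any diverging average degree, and for graphexes.
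\end{abstract}

\section{Introduction}

A network embedding assigns a vector $\omega_i\in\R^d$ to each of the $n$ vertices of a graph, with $d\ll n$. The vectors then serve as features for classifying nodes or predicting links. DeepWalk \cite{deepwalk}, node2vec \cite{node2vec} and LINE \cite{line} all learn them in the manner of word2vec \cite{word2vec}. They repeatedly draw positive pairs of vertices, from edges or short random walks, and negative pairs, from a product distribution. A gradient step then raises the inner products of the former and lowers those of the latter. With $\ell_2$ regularization, or weight decay, the vectors involved in the step are also shrunk.

Write $\sigma(x)=(1+e^{-x})^{-1}$ and $\ell(x)=-\log\sigma(x)$, and let $\Omega\in\R^{n\times d}$ have rows $\omega_i$. The procedure above is stochastic gradient descent (SGD) for the risk $\mcR(\Omega)=F(\Omega\Omega^T)$, where
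\begin{equation}\label{eq:risk}
F(G)=\sum_{i,j}\big\{Q^+_{ij}\,\ell(G_{ij})+Q^-_{ij}\,\ell(-G_{ij})\big\}+\xi\sum_i g_iG_{ii}.
\end{equation}
Here $Q^+_{ij}$ and $Q^-_{ij}$ are the frequencies with which $(i,j)$ is drawn as a positive and as a negative pair, $g_i$ is the frequency with which $i$ is drawn, and $\xi$ is the penalty.

Davison \cite{davison} showed that the last term of \eqref{eq:risk} acts as a nuclear norm weighted by the sampling scheme, and found the limit of the \emph{global minimizers} of $\mcR$ when the graph comes from a bounded graphon. That paper closes with two problems. The first is whether these minimizers are actually reached by training. The second is to extend the theory to models with realistic degrees, such as graphexes.

The first problem is difficult because $F$ is convex but $\mcR$ is not. General results which exclude spurious local minima from factored problems need $F$ to be well conditioned. In a graph of average degree $\Delta$, however, an edge is sampled about $n/\Delta$ times as often as a non-edge. The sharp general bound \cite{zhang} therefore asks for a dimension of order at least $\min\{n,(n/\Delta)^2\}$.

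We show that the conditioning of $F$ is irrelevant here. Let $G^*$ minimize $F$ over all positive semi-definite matrices, with no constraint on the rank. Let $\mu^*$ be its least non-zero eigenvalue, in a weighting defined in Section~\ref{sec:framework}. For every graph, the iterates $\Omega_t$ of SGD satisfy
\begin{equation}\label{eq:headline}
d\ \ge\ C_\xi/\mu^*\qquad\Longrightarrow\qquad \Omega_t\Omega_t^T\to G^*\quad\text{almost surely},
\end{equation}
where $C_\xi$ depends only on $\xi$ (Theorems~\ref{thm:main} and~\ref{thm:sgd}). The algorithm needs no spectral initialization, projection or injected noise. Above the threshold, the learned inner products depend neither on the random seed nor on $d$.

The proof uses two features of these methods. Because each vertex is penalized as often as it is sampled, every critical point has $\|\omega_i\|^2\le 1/(3\xi)$ for all $i$, whatever the degrees. The curvature due to heavily sampled pairs is then shared among the $d$ coordinates, and causes an error of order $1/d$. Because negative sampling reaches every pair, there is also a quadratic gain, which for large $d$ absorbs this error completely.

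We give a second sufficient condition, in terms of the spectrum of the graph, which also bounds the rank of every critical point (Theorem~\ref{thm:rank}). It settles the first problem of \cite{davison} in its original setting (Corollary~\ref{cor:graphon}). Section~\ref{sec:examples} shows that neither the penalty nor the dependence on $\mu^*$ can be removed from \eqref{eq:headline}. Section~\ref{sec:limit} treats the second problem.

\subsection{Related works}

\textbf{Guarantees for embedding methods:} Most of the theory concerns either global minimizers \cite{davisonaustern,davison,dmw} or a singular value decomposition which stands in for training \cite{netmf,zhangtang}. Harker and Bhaskara \cite{harker} follow gradient descent for DeepWalk on block models while the embeddings are small enough for the dynamics to be nearly linear. Choi, Wang and Huang \cite{choi} bound the loss at approximate second-order critical points of softmax embedding models, with an error that decreases in the dimension. Our focus is on exact optimality for arbitrary graphs.

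\textbf{Landscapes of factored problems:} It is classical that a rank-deficient second-order critical point is globally optimal \cite{burer,journee}. Other guarantees assume strong convexity and smoothness with a bounded ratio, or a restricted isometry property \cite{zhang,ouyang,mcraelasso}, or else random observations and an extra penalty on long rows \cite{gejinzheng}. Averaging the second-order condition over the $d$ coordinates is due to Mei et al.\ \cite{mei}, who obtain an $O(1/d)$ error for the Max-Cut relaxation. The result closest to Theorem~\ref{thm:main} is that of McRae \cite{mcrae}, who replaces upper isometry by overparameterization in semidefinite matrix sensing. The dimension required there also involves the least eigenvalue of the target. Our argument has a similar outline, but the estimates which come there from random measurements come here from weight decay and negative sampling.

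\textbf{Threshold rank and saddle avoidance:} The eigenvalue comparison used for Theorem~\ref{thm:rank} is that of Anderson et al.\ \cite{ahrs}, who build on \cite{brs,bhsv}; what we add is its application to critical points. For SGD we use the convergence theorem of Dereich and Kassing \cite{dk}. Avoidance of strict saddles from a random start is known for deterministic methods \cite{lee}, and for SGD without a non-degeneracy condition on the noise \cite{qmmz}. We include a short proof of the case we need.

\section{Framework and assumptions of analysis}\label{sec:framework}

The graph enters only through the sampling scheme, so we state our assumptions in terms of the latter. Except in Theorem~\ref{thm:nodecay}, we take $\xi>0$.

\begin{assume}\label{as:sample}
The random subsample $s$ takes finitely many values. Each value specifies symmetric non-negative matrices $Q_s^+,Q_s^-\in\R^{n\times n}$ and a vector $g_s\in\R^n$ such that
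\[
\sum_j (Q_s^++Q_s^-)_{ij}\le g_{s,i}\le 1\qquad\text{for all } i .
\]
The weights in \eqref{eq:risk} are $Q^\pm=\mathbb{E}[Q_s^\pm]$ and $g=\mathbb{E}[g_s]$, and every $g_i$ is positive.
\end{assume}

We write $\mcL_s(\Omega)$ for the risk with weights $(Q_s^\pm,g_s)$, so that $\mcR=\mathbb{E}[\mcL_s]$. The assumption says that a vertex is penalized whenever it is updated. It covers the cross-entropy risk of \cite{davison}: take $g_{s,i}$ to be the indicator that $i$ is sampled, and divide the loss by the largest number of sampled pairs containing any one vertex. This only rescales $\xi$.

Many implementations give each vertex separate center and context vectors. We treat this \emph{untied} case by letting $[n]$ index all of the vectors. Then $[n]$ is split into two opposite \emph{sides}, and no pair within a side is ever sampled. In the \emph{tied} case there is one side $[n]$, which we regard as opposite to itself. Write $\mcO(j)$ for the side opposite to that of $j$, and define
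\begin{equation}\label{eq:m}
Q=Q^++Q^-,\qquad m_j=\min_{i\in\mcO(j)}\frac{Q_{ij}}{g_i},\qquad
\mu(\Psi)=\min_{\text{sides }V}\lambda_{\min}\Big(\sum_{j\in V}m_j\psi_j\psi_j^T\Big),
\end{equation}
where $\Psi\in\R^{n\times r}$ is any embedding, with rows $\psi_j$.

\begin{assume}\label{as:cover}
We have $m_j>0$ for all $j$.
\end{assume}

Negative sampling makes $m$ comparable to $g$ in the basic case, however sparse the graph is (Lemma~\ref{lem:scheme}). Then $\mu(\Psi)$ is comparable to the least eigenvalue of the second moment matrix of the embedding of a sampled vertex.

We write $D=\diag(g)$, $\|X\|_g^2=\sum_i g_i\|x_i\|^2$ for a matrix with rows $x_i$, and $\|M\|_Q^2=\sum_{i,j}Q_{ij}M_{ij}^2$. Two constants appear throughout:
\[
B=\frac1{3\xi},\qquad \kappa(b)=\frac{e^{-b}}{8(2+B+b)^2}.
\]
A point $\Omega$ is \emph{second-order critical} if $\nabla\mcR(\Omega)=0$ and $\nabla^2\mcR(\Omega)\succeq0$. Every local minimum is such a point. We call $\Omega$ \emph{globally optimal} if $\Omega\Omega^T$ minimizes $F$ over the whole positive semi-definite cone, so that no embedding of any dimension has smaller risk.

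\section{Theoretical results}

\subsection{Guarantees on the trained embedding vectors}

We first describe the target.

\begin{lemma}\label{lem:target}
Under Assumptions~\ref{as:sample} and~\ref{as:cover}, $F$ has a unique minimizer $G^*\succeq0$, and $b^*:=\max_iG^*_{ii}\le B$. If $G^*=\Psi^*(\Psi^*)^T\neq0$ with $\Psi^*$ of full column rank, then $\mu^*:=\mu(\Psi^*)>0$.
\end{lemma}

If $G^*=0$ we set $\mu^*=\infty$. Our main result is the following.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:sample} holds, and let $\Omega\in\R^{n\times d}$ be second-order critical.
\begin{enumerate}[a),leftmargin=*]
\item For every embedding $\Psi$, of any dimension, with $\max_i\|\psi_i\|^2\le b$,
\begin{equation}\label{eq:compare}
\mcR(\Omega)+\kappa(b)\,\|\Omega\Omega^T-\Psi\Psi^T\|_Q^2\ \le\ \mcR(\Psi)+\Big(\frac1{6\xi d}-\kappa(b)\mu(\Psi)\Big)_+\|\Psi\|_g^2 .
\end{equation}
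\item If Assumption~\ref{as:cover} also holds and
\[
d\ \ge\ d^*:=\frac{1}{6\,\xi\,\kappa(b^*)\,\mu^*},
\]
then $\Omega\Omega^T=G^*$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:main} for the proofs. Since $b^*\le B$, we have $d^*\le C_\xi/\mu^*$ with $C_\xi=1/(6\xi\kappa(B))$. Below the threshold, \eqref{eq:compare} still places $\mcR(\Omega)$ within a factor $1+1/(6\xi^2d)$ of the optimum, in the spirit of \cite{mei}. The main point, however, is that the error vanishes at a finite dimension. This happens for each competitor separately: a second-order critical point is at least as good as every bounded embedding $\Psi$ for which $\mu(\Psi)$ exceeds a constant times $1/d$.

The quantity $\mu^*$ is small near values of $\xi$ at which the rank of $G^*$ changes. The next condition does not have this defect, and can be checked before training.

\begin{theorem}\label{thm:rank}
Suppose that Assumption~\ref{as:sample} holds. Let $N$ be any symmetric matrix with $N_{ij}\ge Q_{ij}/\sqrt{g_ig_j}$ for all $i,j$, with eigenvalues $\lambda_k(N)$, and put
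\[
T=\frac4{\xi^4}\sum_k\big(\lambda_k(N)-\xi^2/2\big)_+^2 .
\]
Then every critical point of $\mcR$, in every dimension, has rank at most $T$. If $d>T$, every second-order critical point is globally optimal.
\end{theorem}

The proof is in Appendix~\ref{app:rank}. A motivation for the penalty in \cite{davison} is that it lowers the effective dimension, which is proved there for the limiting kernel under the squared loss and uniform sampling. Theorem~\ref{thm:rank} gives such a statement for the finite graph and the cross-entropy loss. We now turn to the algorithm.

\begin{theorem}\label{thm:sgd}
Suppose that Assumption~\ref{as:sample} holds and $\xi\le1$. Let $s_1,s_2,\ldots$ be i.i.d.\ subsamples, let $\Omega_0$ be independent of them with a density on $\R^{n\times d}$, and set
\[
\Omega_t=\Omega_{t-1}-\eta_t\nabla\mcL_{s_t}(\Omega_{t-1}),\qquad \eta_t=\eta\,t^{-a},\quad 0<\eta\le\xi/4,\quad 2/3<a\le1 .
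\]
Almost surely, $\Omega_t$ converges to a second-order critical point of $\mcR$. The limit is therefore globally optimal if $d>T$, or if Assumption~\ref{as:cover} holds and $d\ge d^*$.
\end{theorem}

See Appendix~\ref{app:sgd} for the proof.

\subsection{Sampling schemes satisfying the assumptions}\label{sec:schemes}

The results of this section are proved in Appendix~\ref{app:schemes}.

\begin{alg}[Negative sampling]\label{alg:ns}
Let $C$ be a symmetric probability distribution on pairs of vertices, with positive marginal $p$. Fix $\theta\in(0,1)$ and $\alpha\in(0,1]$, and let $\nu_j\propto p_j^\alpha$ be the unigram distribution.
\begin{enumerate}[i),leftmargin=*]
\item With probability $\theta$, draw $(i,j)\sim C$ and set $y=1$. Otherwise draw $i\sim p$ and $j\sim\nu$ independently, and set $y=-1$.
\item Return the loss $\ell(y\ip{\omega_i}{\omega_j})+\frac\xi2(\|\omega_i\|^2+\|\omega_j\|^2)$. In the untied version, $\omega_i$ is the center vector of $i$ and $\omega_j$ is the context vector of $j$.
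\end{enumerate}
\end{alg}

Let $A$ be the adjacency matrix and $\vol$ the sum of the degrees. \emph{Edge sampling}, as in LINE, takes $C=A/\vol$. \emph{Random walk sampling} with window $w$, as in DeepWalk, takes $C=w^{-1}\sum_{t=1}^w\diag(p)P^t$, where $P$ is the transition matrix of the simple random walk and $p_i=\deg(i)/\vol$. The walks of node2vec, and co-occurrence counts of words, give other choices of $C$.

\begin{lemma}\label{lem:scheme}
Algorithm~\ref{alg:ns} satisfies Assumptions~\ref{as:sample} and~\ref{as:cover}. Moreover:
\begin{enumerate}[a),leftmargin=*]
\item If $\alpha=1$, then $\mu^*$ is at least $1-\theta$ times the least non-zero eigenvalue of $D^{1/2}G^*D^{1/2}$.
\item In the tied case, $m_j\ge\frac{1-\theta}2\min\{p_j,\nu_j\}$.
\item For tied edge or random walk sampling, one can take $T\le4\xi^{-4}(k+1)$, where $k$ is the number of eigenvalues of $P$ which exceed $\xi^2/2$.
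\end{enumerate}
\end{lemma}

The risk in \cite{davison} omits the pairs $(i,i)$, so it does not satisfy Assumption~\ref{as:cover}. Theorem~\ref{thm:rank} applies to it without change.

\begin{corollary}\label{cor:graphon}
Let the graph be drawn from a graphon $\rho_nW$ with $W\le1$ and $n\rho_n/\log n\to\infty$. Suppose that Assumption~\ref{as:sample} holds, that $\xi\le1$ is fixed, and that for some constant $M$, with probability tending to one,
\begin{equation}\label{eq:davison}
Q_{ij}\le Mn^{-2}(1+A_{ij}/\rho_n)\quad\text{and}\quad g_i\ge 1/(Mn)\qquad\text{for all } i,j .
\end{equation}
Then, with probability tending to one over the graph, for every $d>16M^4\xi^{-4}$ the iterates in Theorem~\ref{thm:sgd} converge almost surely to a globally optimal embedding, and this embedding has $\max_i\|\omega_i\|^2\le B$.
\end{corollary}

Condition \eqref{eq:davison} is immediate from Assumptions~1--3 of \cite{davison}. So, for a fixed penalty and in a dimension free of $n$, the minimizers studied there are the embeddings which SGD produces.

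\subsection{Illustrating examples}\label{sec:examples}

One might hope to replace $1/\mu^*$ by the rank of $G^*$, as is possible for well conditioned problems \cite{zhang}. Part b) of the next result shows that no function of the rank will do. Part a) shows that the orders of $d$ and $\mu(\Psi)$ in \eqref{eq:compare} are the right ones.

\begin{theorem}\label{thm:sharp}
Consider tied edge sampling with $\alpha=1$, $\theta\le1/2$ and $0<\xi<\theta/2$.
\begin{enumerate}[a),leftmargin=*]
\item There is $c=c(\theta,\xi)>0$ with the following property. Every graph with $k$ components of equal volume has an embedding $\Psi$ with $\max_i\|\psi_i\|^2\le B$ and $\mu(\Psi)\ge c/k$, such that $\mcR(\Omega)\ge\mcR(\Psi)+c/d$ for all $d\le ck$ and $\Omega\in\R^{n\times d}$.
\item For every $d\ge2$ there is a weighted graph with loops, on $2d+1$ vertices, for which $G^*$ has rank one and $\mcR$ has a local minimum in dimension $d$ which is not global.
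\end{enumerate}
\end{theorem}

As $k\le2d+1$ in b), the linear dependence on $k$ in Lemma~\ref{lem:scheme}c) is also needed to exclude spurious minima. We next remove the penalty.

\begin{theorem}\label{thm:nodecay}
Consider tied edge sampling with $\alpha=1$, $\theta=1/6$ (five negative samples per positive sample) and $\xi=0$. Let $H$ range over a sequence of graphs with $e\to\infty$ edges, no isolated vertices, and a transition matrix whose second largest eigenvalue is at most $1/10$. Let $d=o(\sqrt e)$ be even. For large $e$, one can add to $H$ a total of $d/2$ disjoint cycles, each of length $\Theta(\sqrt e)$, so that $\mcR$ has a local minimum in dimension $d$ with $\omega_i=0$ for every vertex of $H$. Its risk tends to $\log2$, the risk of the zero embedding.
\end{theorem}

The cycles carry a vanishing fraction of the edges. For instance, let $H$ be a block model with two equal blocks, edge probabilities $0.54\rho_n$ and $0.46\rho_n$, and $n\rho_n\gg\log n$. Its second eigenvalue tends to $0.08$. Since $\ell(x)\le\log2-x/2+x^2/8$, the one-dimensional embedding $\pm\sqrt a$ of the blocks has risk at most $\log2-a/150+a^2/8+o(1)$. The local minimum in Theorem~\ref{thm:nodecay} is thus worse than a one-dimensional embedding by a constant, however large $d$ is. Theorem~\ref{thm:main} rules this out for every $\xi>0$. Both examples are proved in Appendix~\ref{app:examples}.

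\subsection{Limits for graphons and graphexes}\label{sec:limit}

Very sparse graphs contain small components, which can make $d^*$ and $T$ grow with $n$. We can still use \eqref{eq:compare}, by taking the competitor to be the population minimizer.

\begin{assume}\label{as:model}
Either $\mcX=[0,1]$ and $\lambda_1,\ldots,\lambda_n$ are i.i.d.\ uniform (a graphon model), or $\mcX=[0,\infty)$ and $(\lambda_i)$ is a Poisson process of rate $n$ (a graphex model \cite{caronfox,veitchroy}). The function $W:\mcX^2\to[0,\infty)$ is symmetric with $0<\iint W<\infty$. Given the $\lambda_i$, distinct vertices are joined independently with probability $\min\{1,\rho_nW(\lambda_i,\lambda_j)\}$, and isolated vertices are discarded. We have $n\rho_n\to\infty$, and either $\rho_n\to0$ or $\rho_nW\le1$.
\end{assume}

Let $w(x)=\int W(x,y)\,dy$. When $\int w^\alpha<\infty$, let $\bar p\propto w$ and $\bar\nu\propto w^\alpha$ be probability densities, and put
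\[
\bar q^+=\frac{\theta W}{\iint W},\qquad \bar q^-=\tfrac{1-\theta}2(\bar p\otimes\bar\nu+\bar\nu\otimes\bar p),\qquad \bar g=\tfrac{1+\theta}2\bar p+\tfrac{1-\theta}2\bar\nu .
\]
For a kernel $K(x,y)=\ip{\phi(x)}{\phi(y)}$, with $\phi$ taking values in a separable Hilbert space, the population risk is
\[
\mcI[K]=\iint\big\{\bar q^+\ell(K)+\bar q^-\ell(-K)\big\}+\xi\int\bar g\,\|\phi\|^2 .
\]

\begin{theorem}\label{thm:limit}
Suppose that Assumption~\ref{as:model} holds, and use tied edge sampling with $\theta,\alpha,\xi$ fixed. For each $n$ let $\Omega$ be any second-order critical point in dimension $d_n$.
\begin{enumerate}[a),leftmargin=*]
\item If $\int w^\alpha<\infty$, then $\mcI$ has a minimizer $K^*$, which is unique almost everywhere on $\{w>0\}^2$, and
\[
\sum_{i,j}Q_{ij}\big(\ip{\omega_i}{\omega_j}-K^*(\lambda_i,\lambda_j)\big)^2\le BC_\xi/d_n+o_p(1).
\]
\item If also $\iint W(x,y)^2/(w(x)w(y))\,dx\,dy<\infty$, then $K^*$ has finite rank $r$, say $K^*(x,y)=\ip{\phi(x)}{\phi(y)}$ with $\phi:\mcX\to\R^r$. There is a constant $d_0$ such that, whenever $d_n\ge d_0$,
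\[
\min_{O\in\R^{d_n\times r},\ O^TO=I}\ \sum_i g_i\|\omega_i-O\phi(\lambda_i)\|^2=o_p(1).
\]
\item If $\int w^\alpha=\infty$ and $d_n\to\infty$, the embedding collapses: $\sum_ip_i\|\omega_i-\sum_jp_j\omega_j\|^2=o_p(1)$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:limit} for the proof. In contrast to \cite{davison}, we need no global minimizer, no box constraint, no upper bound on $d_n$, and no smoothness or boundedness of $W$. The extra condition in b) holds whenever $W$ is at most a constant times $w\otimes w$, as in degree-corrected block models with heavy-tailed degrees. For a power-law graphex with $w(x)\asymp x^{-1/\tau}$ as $x\to\infty$, case a) occurs exactly when the unigram exponent satisfies $\alpha>\tau$.

\section{Conclusion}

With weight decay and enough dimensions, training a network embedding by negative sampling solves a convex problem exactly. The number of dimensions needed is governed by the spectrum of the solution or of the graph, and not by the size or sparsity of the graph.

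Our results have limitations. Theorem~\ref{thm:sgd} gives no bound on the number of iterations, and Theorem~\ref{thm:limit} gives no rate in $n$. The thresholds grow quickly as $\xi$ decreases, with $d^*$ exponential in $b^*$, so they do not certify a choice such as $d=128$ when the penalty is small. Theorem~\ref{thm:nodecay} shows that some dependence on $\xi$ is unavoidable in \eqref{eq:compare}, and we do not know its correct order.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $G=\Omega\Omega^T$. The gradient of $F$ at $G$ is
\[
S=\xi D-E,\qquad\text{where}\quad E_{ij}=Q^+_{ij}\sigma(-G_{ij})-Q^-_{ij}\sigma(G_{ij}).
\]
Both $\ell(x)$ and $\ell(-x)$ have second derivative $\sigma'(x)\in(0,1/4]$. Hence, for a direction $\dot\Omega$ and $\dot G=\dot\Omega\Omega^T+\Omega\dot\Omega^T$,
\begin{equation}\label{eq:hess}
\nabla\mcR(\Omega)=2S\Omega,\qquad
\nabla^2\mcR(\Omega)[\dot\Omega,\dot\Omega]=2\ip{S}{\dot\Omega\dot\Omega^T}+\sum_{i,j}Q_{ij}\sigma'(G_{ij})\dot G_{ij}^2 .
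\end{equation}
We call the last sum the \emph{curvature term}. By convexity, $G\succeq0$ minimizes $F$ over the cone if and only if $S\succeq0$ and $SG=0$. Since $1+e^x\ge3x$, we have $x\sigma(-x)\le1/3$ for all real $x$. Together with Assumption~\ref{as:sample}, this gives
\begin{equation}\label{eq:E}
|E_{ij}|\le Q_{ij},\qquad E_{ij}G_{ij}\le Q_{ij}/3,\qquad \sum_jQ_{ij}\le g_i .
\end{equation}

\begin{lemma}\label{lem:crit}
Every critical point has $\max_i\|\omega_i\|^2\le B$. Every second-order critical point in dimension $d$ has $x^TSx\ge-\|x\|_g^2/(6\xi d)$ for all $x\in\R^n$.
\end{lemma}

\begin{proof}
Row $i$ of $S\Omega=0$ reads $\xi g_i\omega_i=\sum_jE_{ij}\omega_j$. Taking the inner product with $\omega_i$ and using \eqref{eq:E} gives $\xi g_i\|\omega_i\|^2\le g_i/3$. For the second claim, sum \eqref{eq:hess} over the directions $\dot\Omega=xe_k^T$, $k\in[d]$:
\[
0\le2d\,x^TSx+\sum_{i,j}Q_{ij}\sigma'(G_{ij})\|x_i\omega_j+x_j\omega_i\|^2
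\le2d\,x^TSx+\frac B2\sum_{i,j}Q_{ij}(x_i^2+x_j^2).
\]
The last term is at most $B\|x\|_g^2$.
\end{proof}

\begin{lemma}\label{lem:bregman}
If $G'$ is symmetric, and $|G_{ij}|\le B$ and $|G'_{ij}|\le b$ for all $i,j$, then
\[
F(G')\ge F(G)+\ip{S}{G'-G}+2\kappa(b)\|G'-G\|_Q^2 .
\]
\end{lemma}

\begin{proof}
Fix $(i,j)$ and put $\delta=G'_{ij}-G_{ij}$. The Taylor remainder for this entry is $Q_{ij}\delta^2\int_0^1u\,\sigma'(G'_{ij}-u\delta)\,du$. As $|(\log\sigma')'|\le1$ and $e^{-u}\ge1-u$, the integral is at least
\[
\frac{e^{-b}}4\int_0^1u(1-u)^{|\delta|}\,du=\frac{e^{-b}}{4(1+|\delta|)(2+|\delta|)}\ge2\kappa(b).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:target}]
A minimizer exists because $F(G)\ge\xi\tr(DG)$. Any factor $\Psi^*$ of it is a critical point, so $b^*\le B$. In the tied case all $Q_{ij}$ are positive, so $F$ is strictly convex, and $\mu^*>0$ is clear.

In the untied case, split $\Psi^*$ into its sides $U,V$, and split $D$ and $E$ into blocks accordingly. Strict convexity determines $UV^T$. Criticality reads $\xi D_1U=E_{12}V$ and $\xi D_2V=E_{12}^TU$. So the symmetric matrices $U^TD_1U$ and $V^TD_2V$ are transposes of each other, and hence equal. It follows that $U$ and $V$ both have full column rank, which gives $\mu^*>0$. It also follows that
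\[
(D_1^{1/2}UU^TD_1^{1/2})^2=D_1^{1/2}(UV^T)D_2(VU^T)D_1^{1/2}.
\]
Thus $UV^T$ determines $UU^T$, and in the same way $VV^T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $G'=\Psi\Psi^T$ and $\kappa=\kappa(b)$. Since $\ip SG=0$, Lemmas~\ref{lem:crit} and~\ref{lem:bregman} give
\begin{equation}\label{eq:start}
\mcR(\Omega)-\mcR(\Psi)+2\kappa\|G-G'\|_Q^2\le-\ip{S}{\Psi\Psi^T}.
\end{equation}
Give $\R^n$ the inner product $x^TDy$. Let $\mcU$ be the span of the restrictions of the columns of $\Omega$ to each side, where restricting a vector means setting its other entries to zero. Let $X$, with rows $x_i$, be obtained by projecting each column of $\Psi$ onto $\mcU^\perp$. Then $\|X\|_g\le\|\Psi\|_g$. We compare both sides of \eqref{eq:start} with $\|X\|_g^2$.

\textbf{Step 1: Bounding from above.} The operator $D^{-1}S$ is self-adjoint, and we claim that it preserves $\mcU$ and is non-negative on it. In the tied case it vanishes on $\mcU$. In the untied case, let $J$ be the diagonal matrix equal to $1$ on one side and $-1$ on the other. Then $\mcU$ is spanned by the columns of $\Omega$ and $J\Omega$. As $EJ=-JE$ and $E\Omega=\xi D\Omega$, we have $SJ\Omega=2\xi DJ\Omega$, which proves the claim. By the claim and Lemma~\ref{lem:crit},
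\[
-\ip S{\Psi\Psi^T}\le-\ip S{XX^T}\le\frac{\|X\|_g^2}{6\xi d}.
\]

\textbf{Step 2: Bounding from below.} Column $j$ of $G'-G$ is $\Psi\psi_j-\Omega\omega_j$. Let $v$ be its restriction to $\mcO(j)$. Restriction to a side is self-adjoint and preserves $\mcU$, so it commutes with the projection onto $\mcU^\perp$. The projection of $v$ is therefore the restriction of $X\psi_j$ to $\mcO(j)$. By the definition of $m_j$,
\[
\sum_iQ_{ij}(G'-G)_{ij}^2\ \ge\ m_j\|v\|_g^2\ \ge\ m_j\sum_{i\in\mcO(j)}g_i\ip{x_i}{\psi_j}^2 .
\]
Summing over $j$ gives
\[
\|G-G'\|_Q^2\ge\sum_ig_i\sum_{j\in\mcO(i)}m_j\ip{x_i}{\psi_j}^2\ge\mu(\Psi)\|X\|_g^2 .
\]

\textbf{Step 3: Combining the bounds.} Substituting in \eqref{eq:start},
\[
\mcR(\Omega)-\mcR(\Psi)+\kappa\|G-G'\|_Q^2\le\Big(\frac1{6\xi d}-\kappa\mu(\Psi)\Big)\|X\|_g^2,
\]
and a) follows. For b), take $\Psi=\Psi^*$ and $b=b^*$, with $\Psi=0$ if $G^*=0$. The error term in \eqref{eq:compare} vanishes, so $F(G)\le F(G^*)$, and $G=G^*$ by Lemma~\ref{lem:target}.
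\end{proof}

\section{Proof of Theorem~\ref{thm:rank}}\label{app:rank}

Let $\Omega$ be a critical point of rank $r$. Write $\tilde E=D^{-1/2}ED^{-1/2}$ and $\tilde Q=D^{-1/2}QD^{-1/2}$. The row sum bound in \eqref{eq:E} and the inequality $2|xy|\le x^2+y^2$ give $\|\tilde Q\|_{\mathrm{op}}\le1$. Let $M$ be the Euclidean orthogonal projection onto the column space of $D^{1/2}\Omega$. Criticality says that $\tilde EM=\xi M$.

Following \cite{ahrs,brs,bhsv}, set $Z_{ij}=M_{ij}^2/\sqrt{M_{ii}M_{jj}}$, with $0/0=0$. By the Schur product theorem $Z\succeq0$. Also $\tr Z=r$, and $\|Z\|_F^2\le\|M\|_F^2=r$ because $0\le Z_{ij}\le|M_{ij}|$. By the Cauchy--Schwarz inequality,
\[
(\xi r)^2=\ip{\tilde E}M^2\le\Big(\sum_{i,j}\tilde Q_{ij}|M_{ij}|\Big)^2\le\ip{\tilde Q}Z\sum_{i,j}\tilde Q_{ij}\sqrt{M_{ii}M_{jj}}\le r\ip NZ .
\]
Writing $N_+$ for the positive part of the symmetric matrix $N-\frac{\xi^2}2I$, we obtain
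\[
\xi^2r\le\ip NZ\le\tfrac12\xi^2r+\ip{N_+}Z\le\tfrac12\xi^2r+\sqrt r\,\|N_+\|_F .
\]
This rearranges to $r\le T$.

Now let $d>T$ and let $\Omega$ be second-order critical. There is a unit vector $z$ with $\Omega z=0$. The direction $\dot\Omega=xz^T$ has $\dot G=0$, so \eqref{eq:hess} gives $x^TSx\ge0$ for all $x$. Thus $S\succeq0$ and $SG=0$, and $\Omega$ is globally optimal. \qed

\section{Proof of Theorem~\ref{thm:sgd}}\label{app:sgd}

\textbf{Step 1: The iterates are bounded.} Suppose that $\max_i\|\omega_i\|^2\le M$ before step $t$, where $M\ge2B$. Let $s=s_t$, let $E_s$ be the analogue of $E$ for $\mcL_s$, and put $h=2\eta_tg_{s,i}\le\xi/2$. The updated vector is
\[
\omega_i'=(1-h\xi)\omega_i+2\eta_t\sum_j(E_s)_{ij}\omega_j .
\]
The bounds \eqref{eq:E} hold for each subsample, and $h(1+\xi^2)\le\xi$. Hence
\[
\|\omega_i'\|^2\le(1-h\xi)^2M+\tfrac23h+h^2M\le M-h\big(\xi M-\tfrac23\big)\le M .
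\]

\textbf{Step 2: The iterates converge.} We use the following case of the main theorem of \cite{dk}. Let $f$ be real analytic, and let $X_t=X_{t-1}-\eta t^{-a}(\nabla f(X_{t-1})+\zeta_t)$ with $2/3<a\le1$, where $\zeta_t$ has conditional mean zero given the past. Then $X_t$ converges to a critical point of $f$ almost surely on the event that $X_t$ and the conditional third moments of $\|\zeta_t\|$ stay bounded. The function $\mcR$ is analytic, and by Step~1 this event has probability one.

\textbf{Step 3: Saddles attract a null set.} Since $\sum_t\eta_t^2<\infty$, almost surely
\begin{equation}\label{eq:mart}
\sum_t\eta_t\big(1[s_t=s]-\mathbb{P}(s)\big)\quad\text{converges for every value } s .
\end{equation}
Fix a sequence $(s_t)$ with this property. Let $\bar\Omega$ be a critical point whose Hessian $H$ has a negative eigenvalue, and choose $\gamma>0$ such that all of its negative eigenvalues are at most $-\gamma$. Put $\epsilon=\gamma/10$. Let $U$ be an open ball about $\bar\Omega$ on which every $\nabla^2\mcL_s$ is within $\epsilon$ of its value at $\bar\Omega$, in operator norm. Let $\Lambda$ bound the norms of these Hessians on $U$.

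Consider two trajectories, driven by the same $(s_t)$, which stay in $U$ from a time $t_0$ onwards. Their difference satisfies $\Delta_t=(I-\eta_tH_t)\Delta_{t-1}$, where $H_t$ is the average of $\nabla^2\mcL_{s_t}$ along a segment in $U$. Fix $h>0$ with $2h\Lambda\le1$ and $2h\Lambda^2\le\epsilon$. For large $t_0$, divide the later times into consecutive blocks whose step sizes sum to $h_k\in[h,2h]$. Over block $k$,
\[
\Big\|\prod_t(I-\eta_tH_t)-(I-h_kH)\Big\|\le(\Lambda h_k)^2+\epsilon h_k+\Big\|\sum_t\eta_t\big(\nabla^2\mcL_{s_t}(\bar\Omega)-H\big)\Big\| .
\]
By \eqref{eq:mart}, this is at most $3\epsilon h_k$ once $t_0$ exceeds a bound which does not depend on the two trajectories.

Split $\Delta=\Delta^-+\Delta^+$ along the negative and non-negative eigenspaces of $H$. Suppose that $\Delta\ne0$ and $\|\Delta^-\|\ge\|\Delta^+\|$ at the start of a block. At its end, the difference $\tilde\Delta$ satisfies
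\[
\|\tilde\Delta^-\|\ge(1+\gamma h_k-3\sqrt2\epsilon h_k)\|\Delta^-\|,\qquad
\|\tilde\Delta^+\|\le(1+3\sqrt2\epsilon h_k)\|\Delta^-\| .
\]
As $3\sqrt2\epsilon<\gamma/2$, the inequality $\|\Delta^-\|\ge\|\Delta^+\|$ persists and $\|\Delta^-\|$ grows geometrically. This is impossible inside $U$. So any two distinct points whose trajectories from time $t_0$ stay in $U$ satisfy $\|\Delta^-\|<\|\Delta^+\|$. The set of such points lies on a Lipschitz graph over a proper subspace, and has measure zero.

\textbf{Step 4: Returning to time zero.} Each update map is analytic. Its Jacobian at the origin is invertible, since $\eta_t\|\nabla^2\mcL_s(0)\|\le2\eta_t(\xi+\frac12)\le\frac34$. Its Jacobian determinant therefore vanishes only on a null set, and so preimages of null sets are null. Countably many of the balls $U$ cover all critical points which are not second-order critical. A trajectory converging to such a point stays in one of these balls from some time on. Hence, for almost every $(s_t)$, the initial points of these trajectories form a null set. Fubini's theorem completes the proof. \qed

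\section{Proof of results in Section~\ref{sec:schemes}}\label{app:schemes}

\begin{proof}[Proof of Lemma~\ref{lem:scheme}]
A sampled pair of vectors $(i,j)$ has $Q_s^++Q_s^-=\frac12(e_ie_j^T+e_je_i^T)$ and $g_s=\frac12(e_i+e_j)$, so Assumption~\ref{as:sample} holds. Every pair from opposite sides can be a negative sample, so Assumption~\ref{as:cover} holds. In the tied case,
\[
Q^+=\theta C,\qquad Q^-=\tfrac{1-\theta}2(p\nu^T+\nu p^T),\qquad g=\tfrac{1+\theta}2p+\tfrac{1-\theta}2\nu .
\]
Part b) follows from $g\le p+\nu$. If $\alpha=1$ then $g=p=\nu$ and $m\ge(1-\theta)g$, which gives a) in the tied case. In the untied case with $\alpha=1$, we have $g=p/2$ on each side and $Q_{ij}\ge2(1-\theta)g_ig_j$ across the sides. So $m\ge2(1-\theta)g$. By the proof of Lemma~\ref{lem:target}, each side contributes half of $(\Psi^*)^TD\Psi^*$, and a) follows.

For c), take $N=\tilde Q$, whose eigenvalues are at most $1$. The part of $N$ coming from $Q^+$ is $\Gamma f(\tilde P)\Gamma$, where $\tilde P=\diag(p)^{1/2}P\diag(p)^{-1/2}$, $f(x)=w^{-1}\sum_{t=1}^wx^t$, and $\Gamma=\diag(\theta p_i/g_i)^{1/2}$ is an invertible contraction. Since $f(x)\le\max\{x,0\}$ on $[-1,1]$, the min-max principle shows that this part has at most $k$ eigenvalues above $\xi^2/2$. The part coming from $Q^-$ has at most one positive eigenvalue. Thus $N$ has at most $k+1$ eigenvalues above $\xi^2/2$.
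\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graphon}]
Take $N_{ij}=M^2n^{-1}(1+A_{ij}/\rho_n)$, and let $\bar N$ be its expectation given the latent variables. Then $\|\bar N\|_F\le2M^2$. The matrix Bernstein inequality \cite{tropp} gives $\|N-\bar N\|_{\mathrm{op}}=O_p((\log n/n\rho_n)^{1/2})=o_p(1)$. By Weyl's inequality, $T\le4\xi^{-4}\|\bar N\|_F^2\le16M^4\xi^{-4}$ with probability tending to one. Now apply Theorem~\ref{thm:sgd} and Lemma~\ref{lem:crit}.
\end{proof}

\section{Proof of results in Section~\ref{sec:examples}}\label{app:examples}

\begin{lemma}\label{lem:localmin}
Let $\Omega$ be second-order critical, with $\xi\ge0$. If the Hessian vanishes only in directions $\Omega K$ with $K^T=-K$, then $\Omega$ is a local minimum.
\end{lemma}

\begin{proof}
Rotate a nearby point so that it is as close as possible to $\Omega$ in Frobenius norm. This leaves its risk unchanged, and makes its difference from $\Omega$ orthogonal to all such $\Omega K$. The Hessian is positive definite on this orthogonal complement, so Taylor's theorem applies.
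\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

Here $g=p$, $Q^+=\theta C$ and $Q^-=(1-\theta)pp^T$.

\textbf{Part a).} Let $h(a)=\theta\ell(a)+(1-\theta)\log2+\xi a$. Its minimizer $a^*$ solves $\theta\sigma(-a^*)=\xi$, so $0<a^*\le B$. Embed the $l$-th component at $\sqrt{a^*}e_l\in\R^k$. This gives $\mu(\Psi)\ge(1-\theta)a^*/k$ and $\mcR(\Psi)\le h(a^*)+a^*/k$.

Let $\Omega$ minimize $\mcR$ in dimension $d$, and put $a=\|\Omega\|_g^2$. We have
\[
\sum_{i,j}C_{ij}G_{ij}\le a,\qquad\sum_{i,j}p_ip_jG_{ij}\ge0,\qquad\sum_{i,j}p_ip_jG_{ij}^2\ge a^2/d,
\]
the last because $D^{1/2}GD^{1/2}$ has trace $a$ and rank at most $d$. By Lemma~\ref{lem:crit}, $|G_{ij}|\le B$, and on this range $\ell(-x)\ge\log2+x/2+\sigma'(B)x^2/2$. With Jensen's inequality for the positive pairs, we get
\[
\mcR(\Omega)\ge h(a)+(1-\theta)\sigma'(B)\,a^2/(2d).
\]
Treating $a\le a^*/2$ and $a>a^*/2$ separately shows that this is at least $h(a^*)+c'/d$, for some $c'(\theta,\xi)>0$. The claim follows for small $c$.

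\textbf{Part b).} We adapt the axial configuration used by O'Carroll et al.\ \cite{osv} for Max-Cut. The vertices are a hub $0$ and $d$ pairs $(k,\pm)$, $k\in[d]$; we write $\bar\imath$ for the partner of $i\ne0$. We choose $\gamma>0$ small, and then $\epsilon>0$ small. Put
\[
u=\frac{\xi}{\theta\sigma(-\gamma)}<1,\qquad\beta_0=\frac\theta2-\xi,\qquad J=\frac{2\beta_0}\theta\Big(1+\frac1{d-3/2}\Big).
\]
For $i,j\ne0$, let $C_{ii}=u\epsilon$, $C_{i\bar\imath}=0$, and $C_{ij}=J\epsilon^2$ if $i$ and $j$ lie in different pairs. Choose $C_{i0}$ and $C_{00}$ so that $p_i=\epsilon$ for $i\neq0$ and $p_0=1-2d\epsilon$. These weights are non-negative for small $\epsilon$.

Call $G$ \emph{admissible} if $\max_{i,j}|G_{ij}|\le2\gamma$ and $G$ is invariant under permuting the pairs and swapping partners. Let $h_0=\xi+\frac12-\theta>0$. As $\gamma,\epsilon\to0$, uniformly over admissible $G$,
\[
S_{00}\to h_0,\qquad\frac{S_{i0}}\epsilon\to h_0,\qquad\frac{S_{i\bar\imath}}{\epsilon^2}\to\frac{1-\theta}2,\qquad\frac{S_{ij}}{\epsilon^2}\to\frac{1-\theta-\theta J}2 .
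\]
Let $S'$ be the Schur complement of $S_{00}$ in $S$. It has some entry $\beta$ between partners, some entry $-\tau$ between different pairs, and diagonal $\beta+\delta$, where $\delta=S_{ii}-S_{i\bar\imath}$. The limits above give $\beta/\epsilon^2\to\beta_0$ and $\tau/\epsilon^2\to\beta_0/(d-3/2)$. So for small $\gamma$ and $\epsilon$, and some $c>0$ free of both,
\begin{equation}\label{eq:window}
(d-2)\tau+c\epsilon^2\le\beta\le(d-1)\tau-c\epsilon^2 .
\end{equation}
The eigenvalues of $S'$ are $\delta$, $\delta+2\beta+2\tau$ and $\delta+2\beta-2(d-1)\tau$, with multiplicities $d$, $d-1$ and $1$. By \eqref{eq:window}, the least of these is simple and strictly smaller than $\delta$.

\emph{The optimum.} By uniqueness, $G^*$ has the required invariance. At $G^*$ we have $S_{00}\ge h_0-o(1)$ as $\epsilon\to0$, since $G^*_{00}\ge0$. Lemma~\ref{lem:crit} and row $0$ of $S\Psi^*=0$ then give $\psi^*_0=O(\epsilon)$. Row $i\ne0$ now gives
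\[
\big(\xi-\theta u\,\sigma(-G^*_{ii})\big)\psi^*_i=O(\epsilon).
\]
The first factor is increasing in $G^*_{ii}$ and vanishes at $\gamma$, so $G^*_{ii}\le2\gamma$ for small $\epsilon$. Thus $G^*$ is admissible. As $S\succeq0$ at $G^*$, the kernel of $S'$, and hence that of $S$, has dimension at most one. So $G^*$ has rank at most one. It is not zero, because $S_{ii}<0$ at $G=0$.

\emph{The local minimum.} Let $\omega_0=0$ and $\omega_{(k,\pm)}=\pm\sqrt x\,e_k$. Then $S\Omega=\delta\Omega$, with $\delta=\epsilon(\xi-\theta u\,\sigma(-x))+O(\epsilon^2)$. We can therefore choose $x=\gamma+o(1)$ so that $\delta=0$. This gives an admissible critical point at which $S'$ has a negative eigenvalue, so it is not globally optimal.

Let $y$ be column $k$ of a direction $\dot\Omega$, and let $t_l$ be its average over pair $l$. Since $\delta=0$,
\[
y^TSy=S_{00}\Big(y_0+\frac{2S_{i0}}{S_{00}}\sum_lt_l\Big)^2+4\beta\sum_lt_l^2-4\tau\sum_{l\ne l'}t_lt_{l'} .
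\]
When $t_k=0$, the last two terms sum to at least $4c\epsilon^2\|t\|^2$, by \eqref{eq:window}. In general they therefore sum to at least $2c\epsilon^2\|t\|^2-O(\epsilon^2)t_k^2$. The loops at $(k,\pm)$ contribute at least $8\theta u\epsilon\,\sigma'(x)x\,t_k^2$ to the curvature term. For small $\epsilon$, half of the curvature term thus absorbs all of the negative contributions.

It follows that the Hessian is non-negative, and that it vanishes only if $\dot G=0$ and every column has $t=0$ and $y_0=0$. The second condition means that $\dot\Omega=\Omega K$ for some $K$, and the first then forces $K^T=-K$. Lemma~\ref{lem:localmin} finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:nodecay}}

All limits are as $e\to\infty$. We work with $6\mcR$, for which $Q^+=A/\vol$ and $Q^-=5gg^T$, where $g_i=\deg(i)/\vol$. Take cycles of length $L=4q+1\sim\pi\sqrt{\sigma(-3)e/10}$, with $q$ an integer. Each has $g$-mass $\epsilon=2L/\vol\sim L/e$, so $d\epsilon\to0$. Put
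\[
\vartheta=\frac{2\pi q}L=\frac\pi2-\frac\pi{2L},\qquad c=\cos\vartheta,\qquad\text{so that}\qquad\frac{5\epsilon}{\pi c}\to\sigma(-3).
\]

\textbf{Step 1: A critical point.} Let $Z\in\R^{L\times2}$ have rows $\sqrt b\,(\cos j\vartheta,\sin j\vartheta)$, where $b=\gamma/c$ and $\gamma\in[2,4]$. Split $\R^d$ into $d/2$ coordinate planes. Embed the $k$-th cycle as $Z$ in the $k$-th plane, and embed $H$ at the origin. Then $G_{ij}=\gamma$ on the edges of the cycles, and $G_{ij}=0$ unless $i$ and $j$ lie in the same cycle.

The angles $j\vartheta$ run through all multiples of $2\pi/L$. So, within a cycle, the matrix $L^{-1}(\sigma(G_{ij})-\frac12)$ is circulant, with eigenvalues
\[
\beta_l=\frac1L\sum_{j=1}^L\Big(\sigma\big(b\cos\tfrac{2\pi j}L\big)-\frac12\Big)\cos\tfrac{2\pi lj}L,\qquad l\in\mathbb{Z}/L\mathbb{Z}.
\]
The columns of $Z$ are eigenvectors for $\beta_1$. As $b,L\to\infty$, we have $\beta_0\to0$ and $\beta_1\to1/\pi$, uniformly in $\gamma$. Parseval's identity gives $\sum_l\beta_l^2\le1/4$. Since $\beta_l=\beta_{-l}$, it follows that $\beta_l^2\le\frac18-\beta_1^2$ for $l\ne0,\pm1$. Because $\pi^2<10$, we eventually have
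\begin{equation}\label{eq:beta}
\beta_l\ge-\beta_1/2\qquad\text{for all } l .
\end{equation}
Put $\tau=\sigma(-\gamma)$. The columns of $Z$ sum to zero, so $S\Omega=(5\epsilon\beta_1-\tau c)D\Omega$. By the intermediate value theorem we can choose $\gamma\to3$ such that
\begin{equation}\label{eq:balance}
\tau c=5\epsilon\beta_1 .
\end{equation}
Then $\Omega$ is critical, and
\begin{equation}\label{eq:numbers}
\frac{5\epsilon b}4=\frac{\tau\gamma}{4\beta_1}\to\frac{3\pi\sigma(-3)}4>0.11,\qquad2\tau\to2\sigma(-3)<0.1 .
\end{equation}
Its risk differs from that of the zero embedding by $O(d\epsilon+d\epsilon^2b)=o(1)$.

\textbf{Step 2: Pairs in different components.} Write a direction as $\dot\Omega=Y+\Omega K$. Let $Y^{ak}$ be the block of $Y$ with rows in cycle $a$ and columns in plane $k$, where $a=0$ stands for $H$. Let $K^{ak}$ be the $2\times2$ blocks of $K$. We choose $K$ so that $Z^TY^{ak}=0$ for distinct cycles $a,k$. We take $K^{kk}$ skew-symmetric, and such that the components of the rows of $Y^{kk}$ tangent to the circle sum to zero.

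For distinct cycles $a$ and $k$, the corresponding block of $\dot G$ is
\[
Y^{ak}Z^T+Z(Y^{ka})^T+Z\big(K^{ak}+(K^{ka})^T\big)Z^T,
\]
and these three terms are mutually orthogonal. The block between $H$ and cycle $k$ is $Y^{0k}Z^T$. On all of these pairs $\sigma'(G_{ij})=1/4$, and $Z^TZ=\frac{Lb}2I$. Their contribution to the curvature term is therefore
\begin{equation}\label{eq:cross}
\frac{5\epsilon b}4\sum_{k\ge1}\sum_{a\ne k}\|Y^{ak}\|_g^2+c_1\|K+K^T\|_F^2
\end{equation}
for some $c_1>0$, where the inner sum includes $a=0$.

\textbf{Step 3: The gradient term.} As $S\Omega=0$, we have $\ip S{\dot\Omega\dot\Omega^T}=\ip S{YY^T}$. Let $y$ be a column of $Y$ in plane $k$. Write $y^a$ for its restriction to component $a$, and put $M_a=\sum_ig_iy^a_i$ and $M=\sum_{a\ge1}M_a$. Once $H$ has mass at least $9/10$, its eigenvalue bound gives $(y^0)^TAy^0/\vol\le\frac1{10}\|y^0\|_g^2+M_0^2$. Splitting $\sigma=\frac12+(\sigma-\frac12)$ on the negative pairs, and using \eqref{eq:beta} and \eqref{eq:balance},
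\[
y^TSy\ge\tfrac52(M_0+M)^2-\tfrac12M_0^2-\tfrac1{20}\|y^0\|_g^2-\sum_{a\ge1}\Big(\tau\frac{(y^a)^TAy^a}\vol+\frac{\tau c}2\|y^a\|_g^2\Big).
\]
Minimizing over $M_0$ shows that the first two terms sum to at least $-\frac58M^2$. Moreover,
\[
M^2\le\tfrac65M_k^2+6(M-M_k)^2\le\tfrac65\epsilon\|y^k\|_g^2+3d\epsilon\sum_{a\ne0,k}\|y^a\|_g^2 .
\]
For $a\ne0,k$ we use $(y^a)^TAy^a/\vol\le\|y^a\|_g^2$. By \eqref{eq:numbers}, we eventually have
\begin{equation}\label{eq:gradterm}
2y^TSy\ge-\frac1{10}\sum_{a\ne k}\|y^a\|_g^2-2\tau\frac{(y^k)^TAy^k}\vol-\Big(\tau c+\frac32\epsilon\Big)\|y^k\|_g^2 .
\end{equation}

\textbf{Step 4: The edges of a cycle.} Fix $k$. Let $y_j$ be row $j$ of $Y^{kk}$, with radial component $r_j$ and tangential component $t_j$. Put $u_j=r_j+r_{j+1}$ and $v_j=(t_{j+1}-t_j)\tan\vartheta$. Consecutive frames differ by a rotation through $\vartheta$, so
\begin{align*}
\dot G_{j,j+1}&=\sqrt b\,c\,(u_j-v_j),\\
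\sum_j\ip{y_j}{y_{j+1}}&=c\sum_j(r_jr_{j+1}+t_jt_{j+1})-\sin\vartheta\sum_j(r_jt_{j+1}-t_jr_{j+1})\\
&\le c\,\big(\tfrac12\|u\|^2-\|r\|^2+\|t\|^2-\ip uv\big).
\end{align*}
We also have $\sigma'(\gamma)bc^2=\tau c(1-\tau)\gamma\ge\tau c$. Add the middle term of \eqref{eq:gradterm}, for both columns of plane $k$, to the part of the curvature term coming from the edges of cycle $k$. The result is
\[
\frac\epsilon L\sum_j\big\{-2\tau\ip{y_j}{y_{j+1}}+\sigma'(\gamma)\dot G_{j,j+1}^2\big\}\ge\frac\epsilon L\,\tau c\,\big(2\|r\|^2-2\|t\|^2+\|v\|^2\big).
\]
Since $\sum_jt_j=0$, the spectral gap of the cycle gives
\[
\|v\|^2\ge4\sin^2(\tfrac\pi L)\tan^2\vartheta\,\|t\|^2=16\cos^4(\tfrac\pi{2L})\|t\|^2\ge4\|t\|^2 .
\]
These terms therefore contribute at least $2\tau c\|Y^{kk}\|_g^2$.

\textbf{Step 5: Combining the bounds.} The remaining parts of the curvature term are non-negative. By \eqref{eq:balance}--\eqref{eq:gradterm} and Step~4, the Hessian of $6\mcR$ in the direction $\dot\Omega$ is at least
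\[
0.01\sum_k\sum_{a\ne k}\|Y^{ak}\|_g^2+\epsilon\Big(5\beta_1-\frac32\Big)\sum_k\|Y^{kk}\|_g^2+c_1\|K+K^T\|_F^2 .
\]
As $5/\pi>3/2$, this is non-negative, and vanishes only when $Y=0$ and $K^T=-K$. Lemma~\ref{lem:localmin} applies. \qed

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

Limits in this section are in probability. For a function $h$ on $\mcX^2$, write $[h]$ for the array $n^{-2}h(\lambda_i,\lambda_j)1[i\ne j]$. Isolated vertices are kept as indices, with $Q$, $p$, $\nu$ and $g$ equal to zero there. For integrable $h$, the entries of $[h]$ have a sum tending to $\iint h$. This is clear for step functions, and extends by Markov's inequality. The same holds for $n^{-1}\sum_ih(\lambda_i)$ when $h$ is integrable on $\mcX$.

Let $\|M\|_\square$ be the supremum of $\sum_{i,j}M_{ij}u_iv_j$ over $|u_i|,|v_j|\le1$. Grothendieck's inequality states that $|\sum_{i,j}M_{ij}\ip{u_i}{v_j}|\le2\|M\|_\square$ for vectors in the unit ball of any real Hilbert space. Its use for sparse random graphs follows \cite{gv}.

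\subsection{Convergence of the sampling weights}

We first show that
\begin{equation}\label{eq:cut}
\big\|A/(n^2\rho_n)-[W]\big\|_\square\to0 .
\end{equation}
Fix $L\ge1$. The pairs for which $\lambda_i$, $\lambda_j$ or $W(\lambda_i,\lambda_j)$ exceeds $L$ contribute, in expectation, at most twice the integral of $W$ over that region. This is small for large $L$. With probability tending to one, the other pairs involve at most $2Ln$ vertices, and for large $n$ their edge probabilities equal $\rho_nW\le L\rho_n$. For fixed sign vectors, Bernstein's inequality bounds the probability of a deviation $\epsilon$ by $2\exp(-c_{L,\epsilon}n^2\rho_n)$. A union bound over $4^{2Ln}$ pairs of sign vectors proves \eqref{eq:cut}, as $n\rho_n\to\infty$.

Put $\hat w_i=\deg(i)/(n\rho_n)$. The row sums of $[W]$ are close to $w(\lambda_i)/n$ in $\ell_1$, again by approximating $W$ with step functions. So \eqref{eq:cut} gives $n^{-1}\sum_i|\hat w_i-w(\lambda_i)|\to0$, and hence $\sum_i|p_i-\bar p(\lambda_i)/n|\to0$. The inequality $|x^\alpha-y^\alpha|\le|x-y|^\alpha$ and H\"older's inequality then give
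\begin{equation}\label{eq:unigram}
\frac1n\sum_{i:\,\lambda_i\le L}|\hat w_i^\alpha-w(\lambda_i)^\alpha|\to0\qquad\text{for each } L .
\end{equation}

Assume until Appendix~\ref{app:collapse} that $\int w^\alpha<\infty$. By Jensen's inequality, the terms with $\lambda_i>L$ contribute at most $2\int_{x>L}w^\alpha$ in expectation. So $\sum_i|\nu_i-\bar\nu(\lambda_i)/n|\to0$. The diagonal of $Q^-$ is negligible, because $\max_i\bar p(\lambda_i)/n\to0$ by integrability. We conclude that
\begin{equation}\label{eq:weights}
\|Q^\pm-[\bar q^\pm]\|_\square\to0,\qquad\sum_i|g_i-\bar g(\lambda_i)/n|\to0 .
\end{equation}

\subsection{The population minimizer}

The kernels with finite penalty are the positive trace-class operators on $L^2(\bar g)$, and the penalty is $\xi$ times the trace. A minimizing sequence has bounded trace, and so bounded Hilbert--Schmidt norm. By Mazur's lemma and convexity, we may assume that it converges in that norm and almost everywhere. Fatou's lemma and lower semi-continuity of the trace show that the limit $K^*$ is a minimizer. It is unique by strict convexity, since $\bar q^->0$ on $\{w>0\}^2$. Write $K^*(x,y)=\ip{\phi(x)}{\phi(y)}$, with $\phi=0$ where $w=0$.

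From $x\sigma(-x)\le1/3$ we get $\ell(tx)-\ell(x)\le\frac13\log(1/t)$ for $t\in(0,1)$. Multiplying $\phi$ by $t$ on $U=\{\|\phi\|^2>B\}$ cannot lower $\mcI$, so
\[
\xi(1-t^2)\int_U\bar g\,\|\phi\|^2\le\tfrac23\log(1/t)\int_U\bar g .
\]
Letting $t\uparrow1$ shows that $U$ is null. We may thus take $\|\phi\|^2\le B$ everywhere.

The first variation of $\mcI$ gives $\xi\bar g(x)\phi(x)=\int\bar e(x,y)\phi(y)\,dy$, where $\bar e=\bar q^+\sigma(-K^*)-\bar q^-\sigma(K^*)$. So every coordinate of $\bar g^{1/2}\phi$ lies in the $\xi$-eigenspace of the operator with kernel $\bar e/(\bar g\otimes\bar g)^{1/2}$. Now $\bar g\ge\bar p/2$, and $\bar q^-$ is at most a constant times $\bar g\otimes\bar g$. Under the condition in b), this operator is therefore Hilbert--Schmidt, and $K^*$ has finite rank $r$. In that case we take $\phi$ to have $r$ linearly independent coordinates.

\subsection{Proof of parts a) and b)}

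Call an embedding, of any dimension, \emph{bounded} if $\|\omega_i\|^2\le B$ for all $i$. Let $\bar\mcR$ be the risk with weights $[\bar q^\pm]$ and $\bar g(\lambda_i)/n$. Approximate $\ell$ uniformly on $[-B,B]$ by a polynomial, and apply Grothendieck's inequality to the tensor powers of the $\omega_i$. By \eqref{eq:weights}, $\mcR-\bar\mcR\to0$ uniformly over bounded embeddings.

Next, approximate $\bar q^\pm$ and $\bar g$ to within $\epsilon$ in $L^1$ by non-negative step functions, built on finitely many disjoint bounded intervals $I_l$. Use these in $\bar\mcR$, and include the terms $i=j$. This changes $\bar\mcR$ by at most $O(\epsilon)+o_p(1)$, uniformly over bounded embeddings. By Jensen's inequality, the new risk does not increase when each $\omega_i$ is replaced by the average of the vectors whose labels lie in the same interval. The number of labels in $I_l$, divided by $n$, tends to $|I_l|$. The resulting value is therefore within $O(\epsilon)+o_p(1)$ of the value of $\mcI$ at a step kernel. As $\epsilon$ is arbitrary and critical points are bounded,
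\begin{equation}\label{eq:lower}
\mcR(\Omega)\ge\mcI[K^*]-o_p(1).
\end{equation}

Let $\Psi$ have rows $\phi(\lambda_i)$; on the finite graph these span a finite-dimensional space. Then $\Psi$ is bounded, $\|\Psi\|_g^2\le B$, and $\mcR(\Psi)\to\mcI[K^*]$. Part a) follows from \eqref{eq:compare} with $b=B$, together with \eqref{eq:lower}.

For b), let $m'_j=\frac{1-\theta}2\min\{p_j,\nu_j\}\le m_j$ and $\bar m=\frac{1-\theta}2\min\{\bar p,\bar\nu\}$. Then
\[
\sum_jm'_j\psi_j\psi_j^T\to\int\bar m\,\phi\phi^T\succ0 .
\]
So there is a constant $d_0\ge r$ such that, for $d_n\ge d_0$, the error term in \eqref{eq:compare} is zero with probability tending to one. (It is always zero if $r=0$.) With $G'=\Psi\Psi^T$, we obtain $\|G-G'\|_Q\to0$ and $\mcR(\Omega)-\mcR(\Psi)\to0$. As $\ell$ is $1$-Lipschitz, the two penalties must also agree in the limit, so $\|\Omega\|_g^2-\|\Psi\|_g^2\to0$.

For any $L>0$,
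\[
\sum_{i,j}g_ig_j(G-G')_{ij}^2\le L\|G-G'\|_Q^2+4B^2\sum_j(g_j-Lm'_j)_+ .
\]
The last sum tends to $\int(\bar g-L\bar m)_+$, which is small for large $L$. So the left side tends to zero. It follows that the bounded $r\times r$ matrices $\Psi^TDGD\Psi$ and $(\Psi^TD\Psi)^2$ differ by $o_p(1)$. By the Procrustes formula and continuity of the matrix square root,
\[
\min_O\|\Omega-\Psi O^T\|_g^2=\|\Omega\|_g^2+\|\Psi\|_g^2-2\tr\big[(\Psi^TDGD\Psi)^{1/2}\big]\to0 .
\]

\subsection{Proof of part c)}\label{app:collapse}

Suppose that $\int w^\alpha=\infty$. By \eqref{eq:unigram}, the $\nu$-mass of $\{i:\lambda_i\le L\}$ tends to zero for every $L$, while its $p$-mass tends to $\int_0^L\bar p$. For $a,v\ge0$ and $0\le u\le a$, define
\[
f(a,v,u)=\theta\ell(a^2)+(1-\theta)\ell(uv)+\tfrac\xi2\big\{(1+\theta)a^2+(1-\theta)v^2\big\},\qquad f^*=\min_{a,v}f(a,v,a).
\]
Take a minimizing pair $(a,v)$, and let $\psi_i=a$ if $\lambda_i\le L$ and $\psi_i=-v$ otherwise. Applying \eqref{eq:compare} to this one-dimensional embedding, and then letting $L\to\infty$, gives $\mcR(\Omega)\le f^*+o_p(1)$.

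Now put $a^2=\sum_ip_i\|\omega_i\|^2$, $v^2=\sum_i\nu_i\|\omega_i\|^2$ and $u=\|\sum_ip_i\omega_i\|$. Jensen's inequality and the Cauchy--Schwarz inequality give $\mcR(\Omega)\ge f(a,v,u)$. We have $f(a,v,u)>f^*$ whenever $u<a$. For $v>0$ this is because $\ell$ is strictly decreasing. For $v=0$ it is because $f(a,v,a)$ has a negative derivative in $v$ at zero. As $a,v,u\in[0,\sqrt B]$, compactness gives $a^2-u^2\to0$, which is the claim. \qed

\end{document}
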